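# Distributionally Robust Reinforcement Learning with Linear Value Functions: The Price of Robustness in Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

With a simulator, standard reinforcement learning needs polynomially many samples whenever the action-value function of every policy is linear in $d$ known features, however large the state space is. We determine what becomes of this guarantee under distributional robustness. For chi-square and likelihood-ratio uncertainty sets of radius $\rho$, and discount factor $\gamma$, the sample complexity is $d^{\Theta(\rho/(1-\gamma))}$ up to polynomial factors, once $d$ exceeds a fixed power of the horizon. Polynomial sample complexity is therefore possible exactly when $\rho=O(1-\gamma)$. The lower bound also holds for Kullback–Leibler sets. It persists when the nominal model is linear Bellman complete, all nominal values are known, and each trajectory contains a single binary decision. For total variation sets, polynomially many samples suffice at every radius up to $1/2$.

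## 1 Introduction

A policy trained in a simulator is usually deployed on a system that behaves somewhat differently. Distributionally robust reinforcement learning (RL) guards against this by optimizing the worst-case return over all dynamics within a radius $\rho$ of the simulator. A basic question is how many additional samples this protection costs.

In large state spaces, the answer depends on which structure is assumed. Ramesh, Sessa, Hu, Krause and Bogunovic [1] assume that the dynamics are a kernel function plus Gaussian noise. They learn the entire model and obtain bounds that do not involve the number of states. Standard RL can do with much less. If the action-value functions of all policies lie in a known $d$-dimensional space, polynomially many simulator calls suffice, even when the model is too complex to learn [6]. Whether robust RL scales as standard RL does depends on whether this guarantee survives.

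We show that it survives for total variation (TV) sets and fails for Kullback–Leibler (KL) and $\chi^2$ sets. In the $\chi^2$ case we identify the sample complexity up to a constant in the exponent.

### 1.1 Related Work

Robust Markov decision processes (MDPs) with rectangular uncertainty were developed by Iyengar [2] and by Nilim and El Ghaoui [3]. For finite MDPs with a generative model, Shi et al. [4] show that TV robustness costs nothing and that $\chi^2$ robustness costs a polynomial factor. Polynomial bounds also hold for KL sets when the positive transition probabilities are bounded below; see [5] for recent ones. For large state spaces, guarantees are available when the dynamics or the uncertainty set have special structure [1, 11, 12, 13, 14]. Robust fitted Q-iteration [10] instead assumes, among other conditions, that the function class is approximately closed under the *robust* Bellman operator.

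The closest line of work begins with Tamar, Mannor and Xu [7], who study linear approximation of robust values. They require every kernel $P'$ in the uncertainty set to satisfy $\gamma P'\le\beta P$, where $\beta<1$ and $P$ generates the data. This confines the likelihood-ratio radius to order $1-\gamma$. Related conditions appear in [8, 9], where they serve to make an iteration converge. We show that a restriction of this order is necessary for every algorithm. The hardness results of [15, 16] concern online interaction, where the learner cannot reach the relevant states. Here the learner may query every state.

Our lower bound builds on those of Weisz et al. [17, 18] for planning with a linear optimal value function. From them we take the idea of repeated attempts to name a secret at geometrically shrinking stakes. Their results suggest that robust evaluation is hard when the radius is so large that the adversary can select any successor. We treat an adversary that can only alter probabilities slightly, obtain the right exponent, and keep the nominal model Bellman complete. We also use a low-rank approximation of the identity matrix, as in [19], and a degree reduction in the spirit of interactive proofs [23].

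Our algorithm combines policy iteration on a core set [6, 20], the reuse of trajectories across a policy class [21], and mini-batch robust objectives [22].

### 1.2 Main Contributions

Section 2 states the problem, and Section 3 gives an algorithm whose only structural assumption is linearity of the robust action values. Section 4 contains the main result, a lower bound of $d^{\Omega(\rho/(1-\gamma))}$ samples for KL, $\chi^2$ and likelihood-ratio sets. To our knowledge, it is the first exponential separation between robust and standard RL with linear values and a generative model that holds at small radii. The algorithm matches it for $\chi^2$ and likelihood-ratio sets, matches it up to a quasi-polynomial factor for KL sets, and has polynomial sample complexity for TV sets.

## 2 Problem Setting

An MDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $z=(s,a)$. The nominal transition laws $P_z$ are unknown. A query to the generative model at any pair $z$ returns an independent sample from $P_z$. We write $PV=\int V\,dP$. All functions are measurable and all policies are stationary.

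**Uncertainty sets.** The ball of radius $\rho$ around $P$ consists of the probability laws $P'=wP$ with $P\varphi(w)\le\rho$, where

- $\varphi(x)=x\ln x-x+1$ for the KL ball;
- $\varphi(x)=(x-1)^2$ for the $\chi^2$ ball;
- $\varphi(x)=0$ for $x\le1+\rho$, and $\varphi(x)=\infty$ otherwise, for the likelihood-ratio (LR) ball.

At equal radius, the LR ball lies in the $\chi^2$ ball, which lies in the KL ball. The TV ball consists of all laws $P'$ with $\frac12\|P'-P\|_1\le\rho$.

**Robust values.** Let $\mathcal R_PV$ and $\mathcal R^+_PV$ be the infimum and the supremum of $P'V$ over the ball. The robust values of a policy $\pi$ are the unique bounded solution of
$$
Q^\pi(z)=r(z)+\gamma\,\mathcal R_{P_z}V^\pi,\qquad V^\pi(s)=\sum_a\pi(a|s)\,Q^\pi(s,a).\tag{1}
$$
Replacing the average over actions by a maximum gives the optimal robust value $V^*=\max_\pi V^\pi$ [2, 3].

**Regularity assumption.** The learner knows a bounded feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal F$ be the span of its coordinates.

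**Assumption 1.** $Q^\pi\in\mathcal F$ for every policy $\pi$.

The learner makes at most $N$ queries, chosen adaptively, and returns a policy $\hat\pi$. We call $\hat\pi$ *$\epsilon$-optimal* if $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$, which is the criterion used in [1].

## 3 Sampling Algorithm

In standard RL, a policy is evaluated by rolling it out. A robust rollout would require the worst-case kernel, which depends on the unknown value function. We therefore let each candidate value function propose a kernel, and we evaluate all the proposals on the same nominal rollouts. This section concerns the LR, $\chi^2$ and KL balls.

**Core set.** After reducing $d$ if necessary, the feature vectors span $\mathbb R^d$. Choose $z_1,\dots,z_d$ so that $|\det(\phi(z_1),\dots,\phi(z_d))|$ is at least half its supremum. By Cramer's rule, $\phi(z)=\sum_i\beta_i(z)\phi(z_i)$ with $|\beta_i(z)|\le2$. For $u\in\mathbb R^d$, let $\mathcal Iu$ be the function $\sum_i\beta_i(\cdot)u_i$ clipped to $[0,H]$. Assumption 1 gives
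$$
\|\mathcal Iu-Q^\pi\|_\infty\le2d\max_i|u_i-Q^\pi(z_i)|.\tag{2}
$$

Fix a precision $\eta$ and a deterministic policy $\pi$. Let $\mathcal N_\pi$ consist of the functions $s\mapsto\mathcal Iu(s,\pi(s))$, where $u$ ranges over the grid of spacing $\eta/(2d)$ in $[0,H]^d$. This set has at most $M=(1+2dH/\eta)^d$ elements. By (2), one of them is within $\eta$ of $V^\pi$.

**Weighted lookahead.** Let $W:\mathcal S\to[0,H]$ be a terminal function. A rollout starts at a pair $\zeta_0=z$. For $h=1,\dots,L$, it draws a batch $s_{h,1},\dots,s_{h,m}$ from $P_{\zeta_{h-1}}$, picks a uniform index $i_h$, and sets $s_h=s_{h,i_h}$ and $\zeta_h=(s_h,\pi(s_h))$.

For $U\in\mathcal N_\pi$, let $w_h^U\in\mathbb R^m_{\ge0}$ be the solution of least norm to
$$
\min_w\ \frac1m\sum_iw_iU(s_{h,i})\quad\text{subject to}\quad\frac1m\sum_iw_i=1,\quad\frac1m\sum_i\varphi(w_i)\le\rho.\tag{3}
$$
The weight and the return of the rollout are
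$$
\Xi^U=\prod_{h=1}^Lw^U_{h,i_h},\qquad R=\sum_{h=0}^{L-1}\gamma^hr(\zeta_h)+\gamma^LW(s_L)\in[0,H].
$$
The estimate $\mathrm{Look}(z,\pi,W)$ averages $\min\{\Xi^U,K\}R$ over $n$ fresh rollouts and then takes the minimum over $U\in\mathcal N_\pi$.

> **Algorithm 1: Robust policy iteration with weighted lookahead**
>
> 1. Start from any deterministic policy $\pi$.
> 2. Repeat $T_1$ times:
>    - Set $\hat Q=0$.
>    - Repeat $T_2$ times: compute $u_i=\mathrm{Look}(z_i,\pi,\hat Q(\cdot,\pi(\cdot)))$ for $i=1,\dots,d$, and then set $\hat Q=\mathcal Iu$.
>    - Replace $\pi$ by a greedy policy for $\hat Q$.
> 3. Return $\pi$.

For accuracy $\epsilon\in(0,1]$ and failure probability $\delta\in(0,1)$, the parameters are
$$
\eta=\frac{\epsilon}{84dH^3},\quad L=\lceil H\ln 4d\rceil,\quad T_1=\Big\lceil H\ln\frac{2H}\epsilon\Big\rceil,\quad T_2=\Big\lceil\log_2\frac1\eta\Big\rceil,\quad\delta'=\frac{\delta}{dT_1T_2},
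$$
$$
m=\big\lceil B^2(H/\eta)^4\big\rceil,\qquad n=\big\lceil(KH/\eta)^2\ln(2M/\delta')\big\rceil .
$$
For the LR and $\chi^2$ balls, take $B=2$ and $K=e^{\rho L}H/\eta$.

For the KL ball, we assume that each $P_z$ is discrete with positive masses at least a known $p_{\min}$. We then take $B=1/p_{\min}$ and $K=e^{6\rho L}(H/\eta)^{\ln m}$.

**Lemma 1.** *Let $\rho\le1$ and let Assumption 1 hold. For fixed $z,\pi,W$, with probability at least $1-\delta'$,*
$$
|\mathrm{Look}(z,\pi,W)-Q^\pi(z)|\le\gamma^L\|W-V^\pi\|_\infty+5H\eta .
$$

The proof is in Appendix A. The lookahead must have length about $H\ln d$ to offset the factor $2d$ in (2). Importance weighting over that length costs $d^{O(\rho H)}$ samples. The next section shows that every algorithm pays this cost.

## 4 Sample Complexity

**Theorem 1 (Lower bound under KL, $\chi^2$ and LR uncertainty sets).** *Let $\rho\in(0,\frac12]$, $\rho H\ge400$ and $d\ge H^{35}$. For each of the three balls, there is a finite family of MDPs with two actions and common $\mathcal S$, $r$ and $\phi$, all satisfying Assumption 1, with the following property. If $\epsilon\le\rho H/100$, every learner that returns an $\epsilon$-optimal policy with probability at least $3/4$ on each member needs*
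$$
N\ge\tfrac14\,d^{\,\rho H/6400}.
$$
*If $\epsilon\le1/d$, the same bound holds when $\epsilon$-optimality is required only at one known state. The family also satisfies:*

1. *The nominal model is linear Bellman complete: for every $f\in\mathcal F$, the function $z\mapsto r(z)+\gamma P_z\max_af(\cdot,a)$ lies in $\mathcal F$.*
2. *The nominal action values of every policy lie in $\mathcal F$ and are the same in all members.*
3. *The action matters only at the first step of a trajectory.*
4. *Every $P_z$ is discrete, with positive masses at least $1/H$.*

**Theorem 2 (Upper bound under $\chi^2$ and LR uncertainty sets).** *Let $\rho\in(0,1]$ and let Assumption 1 hold. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy, and it uses*
$$
N\le(4d)^{2\rho H}\cdot\mathrm{poly}\big(d,H,1/\epsilon,\ln(1/\delta)\big).
$$

In the range of Theorem 1, for $\epsilon\in[1/d,1]$ and $\delta=1/4$, the minimax sample complexity for $\chi^2$ and LR sets is therefore
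$$
N=d^{\,\Theta(\rho/(1-\gamma))}.
$$
It is polynomial when $\rho/(1-\gamma)$ stays bounded, and no polynomial bounds it otherwise. For $\chi^2$ sets in finite MDPs, the dependence on $\rho/(1-\gamma)$ is only polynomial [4].

The lower bound is not caused by tiny transition probabilities, by property 4. It is not caused by large norms either. In the core-set basis, the features are bounded by $2$ and the coefficients of $Q^\pi$ lie in $[0,H]$. Thus some further assumption, such as a learnable model [1] or completeness under the robust operator [10], is needed to handle larger radii. Completeness under the nominal operator is not enough.

Theorem 2 is proved in Appendix A. Theorem 1 is proved in Appendix B, along the following lines.

**Step (i): Hide a risk.** All instances share a known Markov chain, some of whose nodes carry a label in $\mathbb F_q^t$. An instance is a secret label $v$. At nodes labelled $v$, the reward rate receives a mean-zero shock. The shocks leave nominal expectations unchanged but lower robust values. A query tests only one label, so finding $v$ takes about $q^t$ queries.

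**Step (ii): Make the robust values low-dimensional.** The adversary can steer the chain to a chosen label $x$ in $O(t\ln q/\rho)$ steps. If it were paid $\mathbf 1\{x=v\}$, the values would span $q^t$ dimensions. We view labels as polynomials and pay the fraction of points at which $x$ and $v$ agree. This needs only $\mathrm{poly}(q)$ dimensions.

**Step (iii): Account for the error exactly.** A wrong label now has a small value that depends on $v$. Paying it out would leak information, so it becomes the stake of another round. Two further phases return the stake to a fixed function space and shrink it by $q^{-1/2}$. Discounting over one round costs a factor $q^{O(t/(\rho H))}$. Hence the rounds can continue forever when $t$ is a small multiple of $\rho H$.

**Other uncertainty sets.** The following results are proved in Appendix C.

**Proposition 1 (Upper bound under the KL uncertainty set).** *Let $\rho\in(0,1]$, let Assumption 1 hold, and let every $P_z$ be discrete with positive masses at least $p_{\min}$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy, and it uses*
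$$
N\le(4d)^{12\rho H}\exp\Big(O\Big(\ln^2\frac{2dH}{\epsilon\,p_{\min}}\Big)\Big)\ln\frac2\delta .
$$

For $\epsilon,p_{\min}\ge1/d$, this matches the exponent of Theorem 1 up to a constant once $\rho H\ge\ln d$.

**Proposition 2 (Upper bound under the TV uncertainty set).** *Let $\rho\in(0,\frac12]$ and let Assumption 1 hold. Then $\mathrm{poly}(d,H,1/\epsilon,\ln(1/\delta))$ queries suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$. The polynomial does not depend on $\rho$.*

A TV adversary sends the mass it removes to the worst states, wherever that mass came from. This shortens the effective horizon to at most $1/\rho$, so the exponent stays bounded.

## 5 Conclusions

Under linear action values, the statistical cost of robustness is governed by $\rho/(1-\gamma)$. For $\chi^2$ and LR sets, this ratio is the exponent of the feature dimension, up to constants. KL sets are at least as hard, while TV sets have polynomial cost.

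The results concern samples only, since Algorithm 1 searches a net of size exponential in $d$. We have not optimized the constants or the condition $d\ge H^{35}$. Whether the quasi-polynomial factor in Proposition 1 is necessary remains open.

## References

[1] S. S. Ramesh, P. G. Sessa, Y. Hu, A. Krause, I. Bogunovic. Distributionally robust model-based reinforcement learning with large state spaces. arXiv:2309.02236.

[2] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[3] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

[4] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

[5] Y. Wang, Z. Deng, N. D. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.

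[6] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[7] A. Tamar, S. Mannor, H. Xu. Scaling up robust MDPs using function approximation. ICML, 2014.

[8] A. Roy, H. Xu, S. Pokutta. Reinforcement learning under model mismatch. NeurIPS, 2017.

[9] K. Panaganti Badrinath, D. Kalathil. Robust reinforcement learning using least squares policy iteration with provable performance guarantees. ICML, 2021.

[10] K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh. Robust reinforcement learning using offline data. NeurIPS, 2022.

[11] J. Blanchet, M. Lu, T. Zhang, H. Zhong. Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.

[12] Z. Liu, W. Wang, P. Xu. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.

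[13] S. Wang, J. Meng, N. Si, J. Blanchet, Z. Zhou. Learning optimal distributionally robust stochastic control in continuous state spaces. arXiv:2406.11281.

[14] M. Li, Y. Hu, D. Kuhn, Y. Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706.

[15] M. Lu, H. Zhong, T. Zhang, J. Blanchet. Distributionally robust reinforcement learning with interactive data collection. arXiv:2404.03578.

[16] Y. He, Z. Liu, W. Wang, P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. ICML, 2025.

[17] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[18] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

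[19] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[20] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.

[21] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

[22] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.

[23] A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 1992.

## A Theoretical Guarantees of Algorithm 1

### A.1 Proof of Lemma 1

**The proposed kernels.** Fix a nominal law $P=P_\zeta$ and a function $U\in\mathcal N_\pi$. Draw $s_1,\dots,s_m$ from $P$, let $w^U$ solve (3), and let $I$ be a uniform index. Define
$$
P^U(A)=\mathbb E\big[w^U_I\mathbf 1\{s_I\in A\}\big].
$$
Its density with respect to $P$ is $\mathbb E[w_I^U\mid s_I]$. By Jensen's inequality, $P^U$ lies in the ball around $P$. We claim that
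$$
P^UU\le\mathcal R_PU+\eta.\tag{4}
$$

Let $F$ and $\hat F$ be the distribution functions of $U$ under $P$ and under the empirical law of the batch. Conditionally on the batch, the quantile coupling joins $S\sim P$ and a uniform index $I$ so that
$$
\mathbb E|U(S)-U(s_I)|=\int_0^H|F-\hat F|.
$$
Let $w$ be any density in the ball around $P$. Then $Pw^2\le B$. The vector with entries $\mathbb E[w(S)\mid I=i]$ is feasible in (3), again by Jensen's inequality. By Cauchy–Schwarz, the optimal value of (3) is therefore at most
$$
\mathbb E[w(S)U(s_I)]\le P(wU)+\Big(BH\int_0^H|F-\hat F|\Big)^{1/2}.
$$
Average over the batch and use $\mathbb E|F(x)-\hat F(x)|\le m^{-1/2}$. The last term contributes at most $H\sqrt B\,m^{-1/4}\le\eta$. Taking the infimum over $w$ proves (4).

Put $D^U(\zeta)=P_\zeta^UV^\pi-\mathcal R_{P_\zeta}V^\pi$. Then $D^U\ge0$ for every $U$. By (4), $D^U\le3\eta$ whenever $\|U-V^\pi\|_\infty\le\eta$.

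**Bias.** Weighting a rollout by $\Xi^U$ turns its path into a Markov chain with kernel $P^U$. Write $\mathbb E^U$ for expectation under this chain. Telescoping (1) gives
$$
\mathbb E[\Xi^UR]-Q^\pi(z)=\mathbb E^U\Big[\sum_{h=0}^{L-1}\gamma^{h+1}D^U(\zeta_h)+\gamma^L(W-V^\pi)(s_L)\Big].
$$
Hence $\min_U\mathbb E[\Xi^UR]$ is within $\gamma^L\|W-V^\pi\|_\infty+3H\eta$ of $Q^\pi(z)$.

**Truncation.** For the LR and $\chi^2$ balls, feasible weights satisfy $\frac1m\sum_iw_i^2\le1+\rho$. Conditioning on one step at a time gives $\mathbb E(\Xi^U)^2\le e^{\rho L}$. Therefore
$$
\mathbb E(\Xi^U-K)_+\le e^{\rho L}/K=\eta/H.
$$

For the KL ball, put $a=1/\ln m\le1$. On $[0,m]$,
$$
x^{1+a}-1-(1+a)(x-1)\le6a\,\varphi(x).
$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $a(1+a)x^{a-1}\le6a/x$. Feasible weights are at most $m$, so $\frac1m\sum_iw_i^{1+a}\le1+6a\rho$. Thus
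$$
\mathbb E(\Xi^U-K)_+\le K^{-a}\,\mathbb E(\Xi^U)^{1+a}\le K^{-a}e^{6a\rho L}=\eta/H.
$$
In all three cases, truncation changes each mean by at most $\eta$.

**Sampling error.** The truncated variables lie in $[0,KH]$. By Hoeffding's inequality and a union bound over $\mathcal N_\pi$, all averages are within $\eta$ of their means with probability at least $1-\delta'$. Since $3H\eta+2\eta\le5H\eta$, the lemma follows. ∎

### A.2 Proof of Theorem 2

Each call to Look uses fresh samples. With probability at least $1-\delta$, the bound of Lemma 1 therefore holds in all $dT_1T_2$ calls. We work on this event.

Let $e_j=\|\hat Q-Q^\pi\|_\infty$ after $j$ inner iterations. Since $\gamma^L\le1/(4d)$, Lemma 1 and (2) give
$$
e_{j+1}\le e_j/2+10dH\eta.
$$
As $e_0\le H$, the final evaluation error is at most $\xi:=21dH\eta$.

Let $\pi'$ be the next policy. Let $\mathcal T^{\pi'}$ and $\mathcal T^*$ be the robust evaluation and optimality operators on state values. They are monotone and satisfy $\mathcal T(V+c)=\mathcal TV+\gamma c$ for constants $c$. Because $\pi'$ is greedy for $\hat Q$,
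$$
\mathcal T^{\pi'}V^\pi\ge\mathcal T^*V^\pi-2\xi\ge V^\pi-2\xi.
$$
Iterating gives $V^{\pi'}\ge V^\pi-2\xi H$. Applying $\mathcal T^{\pi'}$ once more gives $V^{\pi'}\ge\mathcal T^*V^\pi-2\xi H$. Hence
$$
\|V^*-V^{\pi'}\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+2\xi H.
$$
After $T_1$ iterations, the error is at most $\gamma^{T_1}H+2\xi H^2\le\epsilon$.

The number of queries is $dT_1T_2Lmn$. All factors are polynomial apart from the factor $e^{2\rho L}\le e^2(4d)^{2\rho H}$ in $n$. ∎

## B Lower Bound for KL, $\chi^2$ and LR Uncertainty Sets

### B.1 Parameters and Two Lemmas

Let $q$ be the largest power of two with $q^7\le d$, and let $\mathbb F$ be the field with $q$ elements. Set
$$
t=\lfloor\rho H/400\rfloor,\qquad k=\lceil32\ln q/\rho\rceil,\qquad\theta=q^{-1/2}.
$$
Let $g$ be the power of two in $[2t/\rho,4t/\rho)$, and put
$$
\Lambda=tk+g\log_2(q/g)+g.
$$

The hypotheses give $H\ge800$, $q\ge H^5/2$ and $q\ge d^{1/8}$. They also give
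$$
t\le\frac H{800},\qquad\frac1\rho\le\frac H{400},\qquad g\le\frac H{100},\qquad\Lambda\le\frac{40t\ln q}\rho\le\frac{H\ln q}{10}.
$$
Using $\ln(1/\gamma)\le1.25/H$ and $\ln q\le10q^{0.1}$, we obtain
$$
\gamma^{-\Lambda}\le q^{1/8},\qquad\gamma^{-g}\le e^{1/80},\qquad2t^2k+\frac{4g}\rho\le\frac{H^2\ln q}{2000}\le\frac{\sqrt q}2.\tag{5}
$$
In addition, $t\le q^{1/4}$ and $\Lambda+1\le\sqrt q$.

We identify $v\in\mathbb F^t$ with the polynomial $v(j)=\sum_{i=1}^tv_ij^{i-1}$. Two distinct such polynomials agree at fewer than $t$ points. Fix a subset $\mathbb F_0\subset\mathbb F$ of size $q/2$.

The proof uses only the following facts about the ball.

**Lemma 2.** *(a) For an event $E$, the values $P'(E)$ over the ball form a closed interval that depends only on $P(E)$. If $P(E)=\rho/2$, the interval is $[0,\alpha]$ with $\alpha\ge\rho/2$. If $P(E)=\frac12$, it is $[\frac{1-\kappa}2,\frac{1+\kappa}2]$ with $\rho\le\kappa\le1$.*

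*(b) If $G\le c$ almost surely and $P(G=c)\ge1-\rho/2$, then $\mathcal R_P^+G=c$.*

*Proof.* Averaging a density over $E$ and over its complement keeps it in the ball, by Jensen's inequality. This gives the first claim of (a). Each ball contains every density bounded by $1+\rho$. It therefore allows conditioning on any event of probability at least $1-\rho/2$, and it allows the density $1\pm\rho$ on two halves. All laws in the ball are absolutely continuous with respect to $P$. The remaining claims follow. ∎

The main construction is summarized in the next lemma and carried out in Sections B.3 and B.4. We write $|\nu|$ for the depth of a node $\nu$.

**Lemma 3.** *There is a countable forest in which each node $\nu$ has a law $p_\nu$ on its children, with masses at least $2/H$, and carries functions $G_\nu:\mathbb F^t\to\mathbb R$ and $\Delta_\nu:\mathbb F^t\to[0,\infty)$, such that:*

*(a) For every $v$, we have $G_\nu(v)=\mathcal R^+_{p_\nu}[\nu'\mapsto G_{\nu'}(v)]+\Delta_\nu(v)$.*

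*(b) For each $\nu$, at most one $v$ has $\Delta_\nu(v)>0$. For that $v$, all children $\nu'$ have the same value $G_{\nu'}(v)$.*

*(c) Along every path from a root, $\sum_\nu\gamma^{-|\nu|-1}\|\Delta_\nu\|_\infty\le3$.*

*(d) Some space $\mathcal H$ of bounded functions on nodes, of dimension at most $q^7/2-2$, is closed under averaging over children and contains $\nu\mapsto\gamma^{-|\nu|}G_\nu(v)$ for every $v$.*

*(e) The roots are $\nu_x$, for $x\in\mathbb F^t$, and one further node $\nu_\circ$. For constants $o_0,o_1\in[0,1]$,*
$$
G_{\nu_x}(v)=o_0+\tfrac1q\big|\{j:x(j)=v(j)\}\big|,\qquad G_{\nu_\circ}(v)=o_1+\theta\,\mathbf 1\{v_1\in\mathbb F_0\}.
$$

### B.2 Proof of Theorem 1

**The instances.** There is one instance for each $v\in\mathbb F^t$. A *chain state* is a pair $(\nu,c)$ with
$$
|c|\le\frac16\sum_{\omega}\gamma^{-|\omega|-1}\|\Delta_\omega\|_\infty,
$$
where $\omega$ ranges over the strict ancestors of $\nu$. By Lemma 3(c), $|c|\le\frac12$. Under either action, the reward is $\frac12+c$ and the next state is
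$$
\Big(\nu',\ c\pm\tfrac16\gamma^{-|\nu|-1}\Delta_\nu(v)\Big),
$$
where $\nu'\sim p_\nu$ and the sign is fair and independent. We add absorbing chain states $(\dagger,c)$, for $|c|\le\frac12$, with reward $\frac12+c$. The function $G$ and all members of $\mathcal H$ are set to zero at $\dagger$.

There are also *decision states* $s_x$, for $x\in\mathbb F^t$, and $s_\circ$. They have reward zero, no state leads to them, and their transitions are deterministic:

| State | Action 1 | Action 2 |
|---|---|---|
| $s_x$ | $(\nu_x,0)$ | $\big(\dagger,-\frac\kappa6(o_0+\frac12)\big)$ |
| $s_\circ$ | $(\nu_\circ,0)$ | $\big(\dagger,-\frac\kappa6(o_1+\frac\theta2)\big)$ |

Properties 3 and 4 hold by construction.

**Robust values.** We claim that on chain states every policy has robust value
$$
V_v(\nu,c)=H\Big(\frac12+c-\frac\kappa6\gamma^{-|\nu|}G_\nu(v)\Big).\tag{6}
$$
This is clear at the absorbing states. At any other chain state, the robust expectation of $V_v$ over the successors is
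$$
H\Big(\frac12+c-\frac\kappa6\gamma^{-|\nu|-1}\big(\mathcal R^+_{p_\nu}[G_{\cdot}(v)]+\Delta_\nu(v)\big)\Big).
$$
When $\Delta_\nu(v)=0$, this is immediate. Otherwise, by Lemma 3(b), the successor's value depends only on the fair sign, and Lemma 2(a) gives the formula. Now Lemma 3(a) and the identity $1+\gamma H=H$ show that (6) solves (1). It is bounded by Lemma 3(d), so it is the robust value.

**Features.** Let $\mathcal F_1$ be the space of functions on chain states spanned by $1$, $c$ and $\mathcal H$. A pair $(f_1,f_2)\in\mathcal F_1^2$ defines a function of $(s,a)$. It equals $f_1(s)$ at chain states, and it equals $f_2$ of the successor at decision states. Let $\mathcal F$ be the space of these functions. Its dimension is at most $q^7\le d$. We take $\phi$ to be a basis, padded with zeros.

Every $Q^\pi$ is given by the pair $(V_v,\gamma V_v)$, so Assumption 1 holds.

Under the nominal law, $c$ is a martingale and the node moves according to $p_\nu$. Nominal averaging therefore maps $\mathcal F_1$ into itself. All successors are chain states, where $\max_af(s,a)=f_1(s)$. This proves property 1. The nominal value of a chain state is $H(\frac12+c)$ in every instance, which proves property 2.

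**What a good policy reveals.** Apply (6) and Lemma 3(e), noting that $t/q\le\frac14$. At $s_v$, action 2 is better. At every $s_x$ with $x\ne v$, action 1 is better. In each case the gap is at least $\gamma\kappa H/24\ge\rho H/25$. If $\epsilon\le\rho H/100$, an $\epsilon$-optimal policy must favour the better action at all these states. So any fixed policy is $\epsilon$-optimal for at most one $v$.

At $s_\circ$, action 2 is better exactly when $v_1\in\mathbb F_0$. The gap is $\gamma\kappa H\theta/12\ge30\theta>2/d$. So if $\epsilon\le1/d$, any fixed policy is $\epsilon$-optimal at $s_\circ$ for at most half of the secrets.

**Counting queries.** Fix the learner's random seed and the simulator's seeds for children and signs. Run the learner on the reference model in which all shocks are zero. By Lemma 3(b), at most $N$ secrets have a nonzero shock at a node queried in this run. For every other secret $v$, the run on instance $v$ is identical and returns the same policy.

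Average over the seeds and a uniform $v$. The success probability is at most $(N+1)/q^t$ in the first problem, and at most $\frac12+N/q^t$ in the single-state problem. In both, success probability $3/4$ forces $N\ge q^t/4$. Finally, $t\ge\rho H/800$ and $q\ge d^{1/8}$, so $q^t\ge d^{\rho H/6400}$. ∎

### B.3 Construction of One Round

We first give a code through which the adversary can name a field element. Given codewords $C(b)\in\{0,1\}^k$ for $b\in\mathbb F$, say that $y\in\{0,1\}^k$ *decodes to* $b$ if $b$ is the only element with $y\le C(b)$ coordinatewise. If $y$ decodes to no element, call it *erased*.

**Lemma 4.** *There are codewords with the following property. If the $y_h$ are independent Bernoulli variables with means $\alpha C(b)_h$, then $y$ decodes to $b$ with probability $\varpi_b\ge1-1/q$, and is erased otherwise.*

*Proof.* Draw the codewords uniformly and independently. For an ordered pair $b\ne b'$, count the positions at which $C(b)$ is $1$ and $C(b')$ is $0$. By Hoeffding's inequality, the count is below $k/8$ with probability at most $e^{-k/32}\le q^{-2}$. So for some choice of codewords, all these counts are at least $k/8$.

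Under the stated law, $y\le C(b)$ always holds. Each $b'\ne b$ satisfies $y\le C(b')$ with probability at most $(1-\rho/2)^{k/8}\le q^{-2}$. A union bound finishes the proof. ∎

Write $v_{<i}(j)=\sum_{i'<i}v_{i'}j^{i'-1}$. We use three spaces of real functions of $v$:

- $\mathcal L$ is spanned by the functions of a single $v_i$ and the functions of a single $v(j)$.
- $\mathcal M$ is spanned by the functions of a single pair $(v_{<i}(j),v_i)$, for $i\le t$ and $j\in\mathbb F$.
- $\mathcal G$ is spanned by the products of a member of $\mathcal L$ and a member of $\mathcal M$.

Then $\mathcal L\subset\mathcal M\subset\mathcal G$, and all three contain the constants. Their dimensions are at most $2q^2$, $tq^3$ and $2tq^5$, respectively.

**Lemma 5.** *There is a probability tree of depth $\Lambda$, with masses at least $2/H$, such that the following holds. For every input $(\ell,\lambda)$ with $\ell\in\mathcal L$ and $0\le\ell\le\lambda$, its nodes carry functions $F_\nu\in\mathcal G$ and $\Delta_\nu\ge0$ with these properties:*

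1. *At internal nodes, (a) and (b) of Lemma 3 hold with $F$ in place of $G$.*
2. *At the root, $F_\nu=\ell$. At every node, $F_\nu$ is linear in $(\ell,\lambda)$ and $|F_\nu|\le3\lambda$.*
3. *At every leaf, $F_\nu\in\mathcal L$ and $|F_\nu|\le\theta\lambda/2$.*
4. *Along every path, $\sum_\nu\|\Delta_\nu\|_\infty\le2\lambda$.*

*Proof.* The tree has three phases. We set $\Delta_\nu=0$ except where stated.

**Phase 1: naming a label.** Toss $tk$ independent coins $y_h\in\{0,1\}$, each with nominal mean $\rho/2$. Split them into $t$ blocks of length $k$. If the blocks decode to $x_1,\dots,x_t$, put
$$
x=(x_1,\dots,x_t),\qquad\mu=\prod_i\varpi_{x_i}^{-1}\le2.
$$
If any block is erased, put $x=0$ and $\mu=0$. Define
$$
\psi_j(v)=\mathbf 1\{x(j)=v(j)\},\qquad X(y,v)=\frac\mu q\sum_{j\in\mathbb F}\psi_j(v).
$$

Let $u=u(v)\in\{0,1\}^{tk}$ be the concatenation of $C(v_1),\dots,C(v_t)$. Given the first $h$ coins, let $X_h(v)$ be the expectation of $X(y,v)$ when each later coin $y_{h'}$ is drawn independently with mean $\alpha u_{h'}$. The node reached after $h$ coins carries
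$$
F=\ell X_h+S_h,\qquad S_h=\frac{2\lambda t}q\sum_{h'\le h}(2u_{h'}-1)(y_{h'}-\alpha u_{h'}).
$$

*Membership in $\mathcal G$.* In the expectation defining $X_h$, a block $i'$ that has not begun either is erased or decodes to $v_{i'}$. The latter has probability $\varpi_{v_{i'}}$, which cancels the block's factor in $\mu$, and the block then contributes nothing to $x(j)-v(j)$. In particular $X_0=1$, so the root carries $\ell$.

If coin $h$ belongs to block $i$, the earlier blocks are already determined. The $j$-th term of $X_h$ then depends on $v$ only through $(v_{<i}(j),v_i)$. Thus $X_h\in\mathcal M$. Also $S_h\in\mathcal L$, so $F\in\mathcal G$.

*The recursion.* Write $X=X'+X''$ with $X'=\mu\mathbf 1\{x=v\}$. Then $0\le X''\le2t/q$.

Changing $y_h$ from $1-u_h$ to $u_h$ cannot decrease $X'$. Indeed, if $u_h=0$, then $y_h=1$ already forces $X'=0$. If $u_h=1$, the change keeps the true symbol consistent and can only remove competing symbols.

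So, between the child $y_h=1-u_h$ and the child $y_h=u_h$, the term $\ell X_h$ falls by at most $2\lambda t/q$, while $S_h$ rises by exactly $2\lambda t/q$. The child $y_h=u_h$ therefore has the larger value of $F(v)$, possibly with a tie. By Lemma 2(a), the supremum over the ball is attained by giving $y_h$ mean $\alpha u_h$. Under that law, the average of the children's values is the parent's value.

Write $S=S_{tk}$, and note that $|S|\le2\lambda t^2k/q$.

**Phase 2: pruning.** Each node now holds a set $J\subset\mathbb F$, initially $\mathbb F$, and carries
$$
F=\frac{\mu\ell}q\sum_{j\in J}\psi_j+S.
$$
There are $\log_2(q/g)$ stages. A stage splits $J$ into $2g$ equal groups by a fixed rule. It then takes $g$ steps, each of which deletes a uniformly chosen remaining group. Each stage halves $J$, so $|J|=g$ at the end.

Suppose $v\ne x$. Fewer than $t$ groups contain a point with $\psi_j(v)=1$. A step therefore leaves $F(v)$ unchanged with probability at least $1-t/g\ge1-\rho/2$. It never increases $F(v)$, because $\ell\ge0$. Lemma 2(b) gives the recursion with $\Delta_\nu(v)=0$.

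Suppose $v=x$. Then every $\psi_j(v)$ equals $1$, and all children have the same value. The recursion holds with
$$
\Delta_\nu(x)=\frac{\mu\,\ell(x)}q\cdot(\text{current group size}).\tag{7}
$$
The deleted groups are disjoint, which gives property 4.

**Phase 3: degree reduction.** Put $\sigma_j=2\psi_j-1$. For each of the $g$ points $j\in J$ in turn, draw a fair sign $y'$ and make the replacement
$$
\frac{\mu\ell}q\,\psi_j\ \longrightarrow\ \frac\mu{2q}\Big[\ell\Big(1+\frac{y'}\kappa\Big)+\lambda\Big(\frac{y'\sigma_j}\kappa-1\Big)\Big].\tag{8}
$$
The coefficient of $y'$ is a nonnegative multiple of $\ell+\lambda\sigma_j$. Since $0\le\ell\le\lambda$, it is zero or has the sign of $\sigma_j$. By Lemma 2(a), the supremum over the ball is attained by giving $y'$ mean $\kappa\sigma_j$. Under that law, the right side of (8) averages to the left side. So the recursion holds.

The right side of (8) lies in $\mathcal L$, and its absolute value is at most $4\lambda/(q\kappa)\le4\lambda/(q\rho)$. At a leaf, all products $\ell\psi_j$ have been replaced. Hence $F\in\mathcal L$, and by (5),
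$$
|F|\le\frac\lambda q\Big(2t^2k+\frac{4g}\rho\Big)\le\frac{\theta\lambda}2 .
$$
At earlier nodes, the products not yet replaced add at most $2\lambda$. All the formulas are linear in $(\ell,\lambda)$. All masses are at least $\min\{\rho/2,1/(2g)\}\ge2/H$. ∎

### B.4 Proof of Lemma 3

**Joining the rounds.** Put $\lambda_\tau=\theta^\tau$ and
$$
o_\tau=\frac12\sum_{\tau'>\tau}\lambda_{\tau'}=\frac{\theta\lambda_\tau}{2(1-\theta)}.
$$
Round $\tau$ uses Lemma 5 with $\lambda=\lambda_\tau$, and its nodes carry $G_\nu=F_\nu+o_\tau$. Each leaf becomes the root of round $\tau+1$, with input $\ell=F_\nu+\lambda_{\tau+1}/2$. This input is admissible by property 3 of Lemma 5. The two definitions of $G$ at the shared node agree.

The root $\nu_x$ starts round $0$ at Phase 2, with label $x$, $\mu=1$, $S=0$ and $\ell=1$. The analysis of Phases 2 and 3 applies to it unchanged. The root $\nu_\circ$ starts round $1$ at Phase 1, with $\ell=\theta\mathbf 1\{v_1\in\mathbb F_0\}$. This gives (a), (b) and (e).

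**Proof of (c).** A node in round $\tau\ge1$, including its leaves, has depth at most $2\tau\Lambda$. By (5),
$$
\gamma^{-|\nu|}\lambda_\tau\le q^{-\tau/4}.\tag{9}
$$
By property 4 of Lemma 5, these rounds contribute at most $2\sum_{\tau\ge1}q^{-\tau/4}\le\frac12$ to the sum in (c).

In round $0$, stage $i\ge0$ deletes $q2^{-i-1}$ points and ends at depth $(i+1)g$. By (5) and (7), this round contributes at most $\sum_{i\ge0}2^{-i}e^{(i+1)/80}<2.1$. This proves (c).

**Proof of (d).** Consider a node $\nu$ at position $i\in\{0,\dots,\Lambda-1\}$ of round $\tau$, where round $0$ starts at position $tk$. For $i\le i'\le\Lambda$, let $\bar G_{i'}\in\mathcal G$ be the expectation of $G$ at position $i'$ of this round, when the chain starts from $\nu$ and follows the laws $p$. Define a vector $\Psi(\nu)$ with one block for each position. Block $i$ is
$$
\gamma^{-|\nu|}\big(\lambda_\tau,\bar G_i,\dots,\bar G_\Lambda\big),
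$$
and all other blocks are zero.

Fix a basis of $\mathcal G$, and let $\mathcal H$ be the span of the coordinates of $\Psi$. These coordinates are bounded, by (9) and $|G_\nu|\le4\lambda_\tau$. Moreover,
$$
\dim\mathcal H\le\Lambda\big(1+(\Lambda+1)\,2tq^5\big)\le q^7/2-2.
$$
Since $\bar G_i=G_\nu$, the space $\mathcal H$ contains $\nu\mapsto\gamma^{-|\nu|}G_\nu(v)$ for every $v$.

It remains to show that $\mathbb E[\Psi(\nu')\mid\nu]$ is a fixed linear function of $\Psi(\nu)$. It suffices to check this for each block.

If $i<\Lambda-1$, the tower property gives the map. It drops $\bar G_i$, divides by $\gamma$, and moves the result to block $i+1$.

If $i=\Lambda-1$, the child $\nu'$ starts a new round with input $(G_{\nu'}-o_{\tau+1},\lambda_{\tau+1})$. This input is a fixed linear function of $(\lambda_\tau,G_{\nu'})$. Every full round uses the same probability tree, and its functions $G$ are linear in the input. Hence $\Psi(\nu')$ is a fixed linear function of $\gamma^{-|\nu|}(\lambda_\tau,G_{\nu'})$. Taking the expectation replaces $G_{\nu'}$ by $\bar G_\Lambda$, and $\gamma^{-|\nu|}(\lambda_\tau,\bar G_\Lambda)$ is part of $\Psi(\nu)$. This proves (d). ∎

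## C Other Uncertainty Sets

### C.1 KL Uncertainty Set

*Proof of Proposition 1.* Lemma 1 covers the KL ball, and the error analysis of Section A.2 applies unchanged. The number of queries is $dT_1T_2Lmn$.

Put $Z=2dH/(\epsilon p_{\min})$. Both $m$ and $H/\eta$ are at most $Z^{O(1)}$, so
$$
K^2\le e^{12}(4d)^{12\rho H}\exp\big(O(\ln^2Z)\big).
$$
The remaining factors have product at most $Z^{O(1)}\ln(2/\delta)$. ∎

### C.2 Total Variation Distance

*Proof of Proposition 2.* A law $P'$ lies in the TV ball exactly when $P$ and $P'$ have a common part of mass $1-\rho$. Equivalently,
$$
P'=(1-\rho)P_1+\rho P_2,
$$
where $P_1\le P/(1-\rho)$ and $P_2$ is an arbitrary probability law. Let $\tilde{\mathcal R}$ be the robust expectation for the LR ball of radius $\tilde\rho=\rho/(1-\rho)\le1$. Then
$$
\mathcal R_PV=(1-\rho)\tilde{\mathcal R}_PV+\rho\inf_sV(s).
$$

Let $\tilde Q^\pi$ and $\tilde V^\pi$ be the robust values for this LR ball, with discount factor $\tilde\gamma=\gamma(1-\rho)$. Substitution in (1) shows that
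$$
Q^\pi=\tilde Q^\pi+\gamma\rho H\inf_s\tilde V^\pi(s).\tag{10}
$$
So the LR problem satisfies Assumption 1 with the features $(\phi,1)$. Its horizon $\tilde H=1/(1-\tilde\gamma)$ is at most $\min\{H,1/\rho\}$, and hence $\tilde\rho\tilde H\le2$.

By Theorem 2, polynomially many queries give a policy $\hat\pi$ that is $(\epsilon/H)$-optimal for the LR problem, with probability at least $1-\delta$. By (10), every policy $\pi$ then satisfies
$$
V^\pi-V^{\hat\pi}\le(1+\gamma\rho H)\frac\epsilon H\le\epsilon .
$$
Thus $\hat\pi$ is $\epsilon$-optimal for the TV problem. ∎
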